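# Conditionally Tight Approximation Ratios for Distributionally Robust Fair Transit Resource Allocation

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the approximability of the Distributionally robust Fair transit Resource Allocation Model (DrFRAM) of Sun, Xie, and Witten, under their type-∞ Wasserstein ambiguity set with a weighted $\ell_\infty$ norm. They proved that DrFRAM is NP-hard and gave an additive, instance-dependent guarantee for a policy that solves a mixed-integer conic program. We give polynomial-time algorithms with multiplicative guarantees. Let $\omega$ be the weight of the passenger abandon rate and $\rho$ the ratio of the largest to the smallest bus capacity. Up to a factor $1+\varepsilon$, we obtain the ratio $(1+\omega)\max\{3,\rho\}$ on all instances, and $(1+\omega)\max\{2,\rho\}$ when the number of bus types is fixed. For every fixed $\omega$ and $\rho$, neither ratio can be improved on its class (with at least two types allowed) unless Densest $k$-Subgraph has a polynomial-time constant-factor approximation. If the number of scenarios is also fixed, the ratio drops to $1+\omega$, which is best possible for two or more types unless P = NP.

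*Key words:* Distributionally Robust, Transit Resource Allocation, Approximation Algorithms, Hardness of Approximation

## 1. Introduction

A transit agency with fixed routes and a mixed fleet must decide how many buses, and of which type, each route receives. The decision is hardest when distancing rules shrink the capacities and only a few demand observations are available. Sun, Xie, and Witten (2023) formulated it as DrFRAM, which minimizes the worst-case expected sum of the highest bus utilization rate and the weighted highest passenger abandon rate.

Their exact formulations leave large optimality gaps on instances with twenty routes, so approximation is needed in practice. This paper asks how close to the optimum a polynomial-time algorithm can get. The answer depends on the abandon weight, the spread of the bus capacities, and whether the numbers of bus types and scenarios are bounded.

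### 1.1. Literature Review

Sun et al. (2023), whose results we number as in their preprint, proved weak NP-hardness with one scenario and two bus types (Proposition 1). Their approximation result (Proposition 8) concerns the *No-one-left* policy, which solves a mixed-integer second-order conic program that ignores abandonment. Its error bound is additive. The bound vanishes when no scenario is overloaded, but otherwise grows with the ratio of the peak demand to the smallest bus capacity. We know of no later approximation guarantee for DrFRAM. Approximation algorithms for other transit models appear in Pramanik et al. (2023) and Jiang et al. (2023).

The closest algorithmic work is Huang et al. (2026). Their static mixture-of-experts serving problem coincides with the No-one-left model for one bus type. They give a 2-approximation by rounding a convex program. They also prove NP-hardness, and conditionally exclude a fully polynomial approximation scheme, by a reduction from Densest $k$-Subgraph. DrFRAM differs in three ways: utilization is capped at one, which destroys convexity; abandonment is charged; and every route must commit to one of several types.

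Committing to a type resembles machine scheduling (Lenstra et al. 1990), and choosing the number of buses resembles malleable scheduling (Fotakis et al. 2020). Those models have a single makespan objective, whereas ours averages many maxima. We use three standard devices: filtering a fractional solution (Lin and Vitter 1992), guessing the largest items, and dynamic programming over rounded loads (Horowitz and Sahni 1976).

Our strongest lower bounds rest on Densest $k$-Subgraph (DkS), which asks for a prescribed number of vertices inducing the most edges.

**Assumption 1.** *DkS has no polynomial-time constant-factor approximation algorithm.*

Assumption 1 follows from the Small-Set Expansion Hypothesis (Raghavendra and Steurer 2010). It also follows from the Almost-Exponential Time Hypothesis, which says that for no $c>0$ can 3SAT on $n$ variables be solved in time $O(2^{n^{1-c}})$. Under that hypothesis, Manurangsi (2026, Theorem 1) excludes a polynomial-time $2^{(\log n)^{1-c}}$-approximation on $n$-vertex graphs for every $c\in(0,1)$. Recent work toward NP-hardness of DkS (Rashkovits 2026) concerns one constant factor, which does not suffice here. Our reduction passes through the minimum-union view of dense subgraphs (Chlamtáč et al. 2017).

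### 1.2. Summary of Main Contributions

Let $K$ be the number of bus types and $N$ the number of scenarios. Table 1 collects the results. In the lower bounds, $\omega$ is a constant and $K$, $N$, $\rho$ are read as upper limits on the instance.

**Table 1. Approximability of DrFRAM**

| Instances | Ratio achieved, up to $1+\varepsilon$ | No smaller constant ratio, assuming |
|---|---|---|
| $N$ and $K\ge2$ fixed | $1+\omega$ | P ≠ NP |
| $K=1$ | $2(1+\omega)$ | Assumption 1 |
| $K\ge 2$ fixed | $(1+\omega)\max\{2,\rho\}$ | Assumption 1 |
| $K$ part of the input | $(1+\omega)\max\{3,\rho\}$ | Assumption 1 |

(i) We give polynomial-time algorithms with these ratios, for arbitrary demand data and Wasserstein radius (Theorems 2 and 3, Proposition 3). The general algorithm solves one linear program and makes one greedy pass. By contrast, the ratio of the No-one-left policy is unbounded even for $K=1$ (Example 1).

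(ii) We prove the matching lower bounds under the assumptions in the table (Proposition 1, Theorem 1).

(iii) We show that DrFRAM is strongly NP-hard with a single bus type, for every $\omega\ge0$ (Proposition 1).

*Notation.* We write $[n]=\{1,\dots,n\}$ and $(x)_+=\max\{x,0\}$, and $\mathbb I(\cdot)$ is the indicator function. For a set $D$ of edges, $V(D)$ is the set of their endpoints. All data are rational and encoded in binary.

*Organization.* Section 2 states the model. Section 3 gives the lower bounds and a simpler objective. Section 4 rounds a linear relaxation, Section 5 derives the algorithms, and Section 6 concludes. Appendix A contains the deferred proofs.

## 2. Model Formulation

There are $I$ routes, and route $i$ has $J_i$ stops. There are $\eta_k\ge1$ buses of type $k\in[K]$, each with integer capacity $\kappa_k\ge1$. (This is the reduced capacity $\lfloor\delta_kc_k\rfloor$ of Sun et al.) We assume $\sum_k\eta_k\ge I$, since otherwise the model is infeasible, and we set $\rho=\max_k\kappa_k/\min_k\kappa_k$.

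An *allocation* gives each route $i$ a type $k_i$ and an integer number $n_i\ge1$ of buses, subject to
$$\sum_{i:\,k_i=k}n_i\le\eta_k,\qquad\forall k\in[K].$$
The capacity of route $i$ is $C_i=n_i\kappa_{k_i}$.

A realization $\boldsymbol\xi=(\boldsymbol a,\boldsymbol\lambda)$ consists of alighting proportions $a_{ij}\in[0,1]$ and arrivals $\lambda_{ij}\in\mathbb Z_+$. Starting from $L_{i0}=0$, the loads evolve by
$$B_{ij}=\lceil(1-a_{ij})L_{i,j-1}\rceil,\qquad L_{ij}=\min\{C_i,\,B_{ij}+\lambda_{ij}\}.$$
For a weight $\omega\ge0$, the recourse cost is
$$\mathcal Q(\boldsymbol C,\boldsymbol\xi)=\max_{i,j}\frac{L_{ij}}{C_i}+\omega\max_{i,j}\frac{(B_{ij}+\lambda_{ij}-C_i)_+}{\lambda_{ij}},\tag{1}$$
where a stop without arrivals has abandon rate zero. Since $B_{ij}\le C_i$, both maxima lie in $[0,1]$. The model is
$$\text{(DrFRAM)}\qquad v^*=\min_{\text{allocations}}F(\boldsymbol C),\qquad F(\boldsymbol C)=\sup_{\mathbb P\in\mathcal P}\mathbb E_{\mathbb P}\big[\mathcal Q(\boldsymbol C,\tilde{\boldsymbol\xi})\big].$$

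### 2.1. Wasserstein Ambiguity Set

The set $\mathcal P$ is the type-∞ Wasserstein ball of radius $\theta$ around the empirical distribution of samples $(\bar{\boldsymbol a}^\ell,\bar{\boldsymbol\lambda}^\ell)$, $\ell\in[N]$. The norm is $\max\{\gamma\|\boldsymbol a\|_\infty,\|\boldsymbol\lambda\|_\infty\}$ with $\gamma>0$. Proposition 3 of Sun et al. (2023) gives
$$F(\boldsymbol C)=\frac1N\sum_{\ell\in[N]}\mathcal Q(\boldsymbol C,\widehat{\boldsymbol\xi}^\ell),\qquad \widehat a^\ell_{ij}=(\bar a^\ell_{ij}-\theta/\gamma)_+,\quad\widehat\lambda^\ell_{ij}=\bar\lambda^\ell_{ij}+\lfloor\theta\rfloor.\tag{2}$$
The reason is that (1) is nondecreasing in $\boldsymbol\lambda$ and nonincreasing in $\boldsymbol a$, so $\widehat{\boldsymbol\xi}^\ell$ is the worst point within distance $\theta$ of sample $\ell$. We call the points $\widehat{\boldsymbol\xi}^\ell$ *scenarios*.

## 3. Model Properties

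### 3.1. Computational Complexity of DrFRAM

All results in this subsection hold with $\theta=0$, two stops per route, and no alighting. The first strengthens the known NP-hardness in two directions.

**Proposition 1.** *Fix a rational $\omega\ge0$.*

(i) *DrFRAM is strongly NP-hard even when $K=1$.*

(ii) *If $\omega>0$, it is NP-hard to distinguish $v^*=1$ from $v^*=1+\omega$, even when $N=1$, $K=2$, and $\rho=1$.*

With many scenarios, the gap $1+\omega$ is multiplied by a second factor that depends on the fleet.

**Theorem 1.** *Fix rationals $\omega\ge0$ and $\rho_0\ge1$. Under Assumption 1, no polynomial-time algorithm approximates DrFRAM within a constant $\alpha$ in any of the following cases:*

(i) *$\alpha<2(1+\omega)$, on instances with $K=1$;*

(ii) *$\alpha<(1+\omega)\max\{2,\rho_0\}$, on instances with $K\le2$ and $\rho\le\rho_0$;*

(iii) *$\alpha<(1+\omega)\max\{3,\rho_0\}$, on instances with arbitrary $K$ and $\rho\le\rho_0$.*

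*This remains true when all numbers are polynomially bounded.*

The proofs are in Appendices A.1 and A.2. Part (ii) shows that, under Assumption 1, no constant ratio independent of $\rho$ is possible even with two bus types.

### 3.2. Model Simplification

Define the loads without a capacity limit by $\iota^\ell_{i0}=0$ and $\iota^\ell_{ij}=\lceil(1-\widehat a^\ell_{ij})\iota^\ell_{i,j-1}\rceil+\widehat\lambda^\ell_{ij}$. Let $P_{i\ell}=\max_j\iota^\ell_{ij}$ be the *peak* of route $i$ in scenario $\ell$, and put
$$U_\ell(\boldsymbol C)=\max_{i\in[I]}\min\Big\{1,\frac{P_{i\ell}}{C_i}\Big\},\qquad U(\boldsymbol C)=\frac1N\sum_{\ell\in[N]}U_\ell(\boldsymbol C).$$

**Lemma 1.** *Every allocation satisfies $U(\boldsymbol C)\le F(\boldsymbol C)\le(1+\omega)U(\boldsymbol C)$.*

*Proof:* Fix $i$ and $\ell$. If $P_{i\ell}\le C_i$, induction on $j$ gives $L_{ij}=\iota^\ell_{ij}$, and nobody is left behind on route $i$. Otherwise, $L_{ij}=C_i$ at the first stop with $\iota^\ell_{ij}>C_i$. Hence the first maximum in (1) equals $U_\ell(\boldsymbol C)$. The second is at most one, and it is positive only when $U_\ell(\boldsymbol C)=1$. Averaging over $\ell$ with (2) gives the claim. □

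The No-one-left policy minimizes $\frac1N\sum_\ell\max_iP_{i\ell}/C_i$, which is $U$ without the cap at one. Dropping the cap can cost an arbitrarily large factor.

**Example 1.** Take $N\ge2$ scenarios, two routes with one stop each, and $2N$ buses of capacity one. All arrivals equal one, except that route 1 has $4N^3$ arrivals in the last scenario. Lowering $n_1$ below $2N-1$ raises the last term of the No-one-left sum by more than $N$, while the other terms total at most $N-1$. So the policy chooses $(2N-1,1)$. Route 2 is then always full, and $F\ge1$. The allocation $(N,N)$ has $F\le(2+\omega)/N$.

## 4. A Linear Relaxation and Its Rounding

We keep the cap and handle the nonconvexity by letting each route choose a distribution over pairs $(k,n)$. Each distribution is then replaced by one target capacity, and the targets are met greedily.

### 4.1. The Relaxation

Fix $\varepsilon\in(0,1]$, and let $\mathcal G$ be the set of integers $\lceil(1+\varepsilon)^q\rceil$, $q\in\mathbb Z_+$, that do not exceed $\max_k\eta_k$. Then $|\mathcal G|=O(1+\varepsilon^{-1}\log\max_k\eta_k)$. For every positive integer $n\le\max_k\eta_k$, some $n'\in\mathcal G$ satisfies $n/(1+\varepsilon)\le n'\le n$.

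Use a variable $y_{ikn}\ge0$ for each route $i$, type $k$, and $n\in\mathcal G$ with $n\le\eta_k$:
$$v^{LP}=\min_{\boldsymbol y,\boldsymbol z}\ \frac1N\sum_{\ell\in[N]}z_\ell,\tag{3a}$$
$$\text{s.t.}\quad\sum_{k,n}y_{ikn}=1,\quad\forall i,\qquad\quad\sum_{i,n}n\,y_{ikn}\le\eta_k,\quad\forall k,\tag{3b}$$
$$\sum_{k,n}y_{ikn}\min\Big\{1,\frac{P_{i\ell}}{n\kappa_k}\Big\}\le z_\ell,\quad\forall i,\ell.\tag{3c}$$
Round the bus numbers of an optimal allocation down to $\mathcal G$, and call the result the *reference allocation*. Each $U_\ell$ grows by a factor of at most $1+\varepsilon$. By Lemma 1, the reference allocation gives a feasible point of (3) with value at most $(1+\varepsilon)v^*$. Hence
$$v^{LP}\le(1+\varepsilon)v^*.\tag{4}$$

### 4.2. Target Capacities

Fix $r\ge2$ and a feasible $\boldsymbol y$. Let $X_i$ be the random capacity that takes the value $n\kappa_k$ according to the probabilities $y_{ikn}$, and define
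$$h_i(x)=\mathbb E\big[\min\{1,x/X_i\}\big],\qquad x\ge0.$$
This function is concave and piecewise linear. It starts at $h_i(0)=0$ and increases strictly until it reaches one. The *target* of route $i$ is the unique $T_i>0$ with
$$h_i(T_i)=1/r.\tag{5}$$
It is computed by linear interpolation between breakpoints.

The next lemma shows that meeting the target loses at most a factor $r$ in every scenario, while the relaxation reserves $r$ times the target.

**Lemma 2.** *For every route $i$:*

(i) *$\min\{1,P/T_i\}\le r\,h_i(P)$ for all $P\ge0$;*

(ii) *$\mathbb E[X_i\,\mathbb I(X_i\ge T_i)]\ge rT_i$.*

*Proof:* (i) If $P\ge T_i$, then $h_i(P)\ge1/r$. If $P<T_i$, concavity gives $h_i(P)\ge(P/T_i)h_i(T_i)=P/(rT_i)$.

(ii) For every $x>0$,
$$\frac{x\,\mathbb I(x\ge T_i)}{rT_i}+r\min\Big\{1,\frac{T_i}{x}\Big\}\ge2.$$
For $x\ge T_i$, the two terms have product one. For $x<T_i$, the second term is $r\ge2$. Substitute $x=X_i$ and take expectations. By (5), the second term has expectation one, so the first has expectation at least one. □

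### 4.3. Meeting the Targets

Route $i$ needs $p_{ik}=\lceil T_i/\kappa_k\rceil$ buses if it uses type $k$. Number the types so that $\kappa_1\ge\dots\ge\kappa_K$.

> **Algorithm 1: Greedy Dispatch**
>
> **Input:** a set $R$ of routes, their targets, and a stock of $s_k$ buses of each type $k$.
>
> **for** $i\in R$ in nonincreasing order of $T_i$ **do**
>
> Find the smallest $k$ such that at least $p_{ik}$ buses of type $k$ are unused. Set $k_i=k$ and $n_i=p_{ik}$.

The algorithm could fail by finding no such type. The following result, on which both main algorithms rest, excludes this.

**Proposition 2.** *Let $b_k\ge0$, $m_k\ge1$, and $s_k$ be integers. Suppose that the distributions of the routes in $R$ satisfy*
$$\sum_{i\in R}\sum_n n\,y_{ikn}\le b_k,\qquad y_{ikn}=0\ \text{ for }i\in R,\ n>m_k,\qquad\forall k\in[K].$$
*With the targets (5), Algorithm 1 serves every route of $R$ in each of the following cases:*

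(a) *$r\ge\max\{3,\rho\}$ and $s_k=b_k=m_k$ for all $k$;*

(b) *$r\ge\max\{2,\rho\}$ and $s_k\ge b_k+m_k-1$ for all $k$.*

*Proof:* Number the routes of $R$ in processing order. Call route $i$ *heavy* if $T_i>\kappa_K$ and *light* otherwise. Heavy routes come first, and a light route needs just one bus of any type. We first place the heavy routes, and then show that enough buses remain for the light ones.

**Step 1 (rounding up).** For every heavy route $i$ and every type $k$,
$$p_{ik}\kappa_k\le rT_i,\qquad\text{and in case (a)}\qquad(2p_{ik}-1)\kappa_k\le rT_i.\tag{6}$$
If $p_{ik}=1$, both bounds follow from $\kappa_k\le\rho\kappa_K<rT_i$. If $p_{ik}\ge2$, they follow from $(p_{ik}-1)\kappa_k<T_i$, together with $p_{ik}\le2(p_{ik}-1)$ and $2p_{ik}-1\le3(p_{ik}-1)$.

**Step 2 (a rejecting type is saturated).** Let $j$ be heavy, and suppose that all earlier routes have been served. Say that type $k$ *rejects* $j$ if fewer than $p_{jk}$ of its buses are unused at that moment. We claim that if $k$ rejects $j$ and $m_k\kappa_k\ge T_j$, then
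$$b_k\kappa_k\le\sum_{i<j:\,k_i=k}rT_i.\tag{7}$$
The condition $m_k\kappa_k\ge T_j$ gives $p_{jk}\le m_k$.

In case (a), we have $p_{jk}\le s_k$, so some earlier route $i'$ uses type $k$. At most $p_{jk}-1\le p_{i'k}-1$ buses of that type are unused. Hence $b_k=s_k\le\sum_{i<j:\,k_i=k}(2p_{ik}-1)$, and (6) gives (7).

In case (b), the earlier routes use at least $s_k-(m_k-1)\ge b_k$ buses of type $k$. Again (6) gives (7).

**Step 3 (all heavy routes are served).** By Lemma 2(ii), for each heavy $i$ we can choose numbers $w_{ik}$ with
$$0\le w_{ik}\le\sum_{n:\,n\kappa_k\ge T_i}n\kappa_k\,y_{ikn},\qquad\sum_kw_{ik}=rT_i.\tag{8}$$
Let $j$ be as in Step 2, and let $S$ be a set of types that all reject $j$. Then
$$\sum_{i\le j}\sum_{k\in S}w_{ik}\le\sum_{i<j:\,k_i\in S}rT_i.\tag{9}$$
We check this for each $k\in S$ separately. If $m_k\kappa_k<T_j$, then $w_{ik}=0$ for all $i\le j$, because $T_i\ge T_j$ and $y_{ikn}=0$ for $n>m_k$. Otherwise, $\sum_{i\le j}w_{ik}\le b_k\kappa_k$ and (7) applies.

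If every type rejected $j$, then (9) with $S=[K]$ would read $\sum_{i\le j}rT_i\le\sum_{i<j}rT_i$. This is false, so every heavy route is served.

**Step 4 (counting buses).** In this step, sums over $i$ run over heavy routes. For $q=0,\dots,K$, put
$$\Delta_q=\sum_{i:\,k_i\le q}rT_i-\sum_i\sum_{k\le q}w_{ik}.$$
Then $\Delta_0=\Delta_K=0$. We claim that $\Delta_q\ge0$ for all $q$.

Each route with $k_i\le q$ contributes a nonnegative amount to $\Delta_q$, by (8). If some heavy route has $k_i>q$, let $j$ be the last one. All types in $[q]$ rejected $j$. By (9), the routes $i\le j$ together contribute a nonnegative amount. All later heavy routes have $k_i\le q$, which proves the claim.

Summation by parts now gives
$$\sum_i\frac{rT_i}{\kappa_{k_i}}-\sum_{i,k}\frac{w_{ik}}{\kappa_k}=\sum_{q=1}^K\frac{\Delta_q-\Delta_{q-1}}{\kappa_q}=\sum_{q=1}^{K-1}\Delta_q\Big(\frac1{\kappa_q}-\frac1{\kappa_{q+1}}\Big)\le0.$$
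Combining this with (6) and (8), the number of buses used by heavy routes is
$$\sum_ip_{ik_i}\le\sum_i\frac{rT_i}{\kappa_{k_i}}\le\sum_{i,k}\frac{w_{ik}}{\kappa_k}\le\sum_i\sum_{k,n}n\,y_{ikn}.$$

Every light route uses at least one bus in expectation under $\boldsymbol y$. The right-hand side is therefore at most $\sum_kb_k$ minus the number of light routes. Since $s_k\ge b_k$ in both cases, at least one bus remains for each light route, and Algorithm 1 serves them all. □

## 5. Approximation Algorithms

### 5.1. An Arbitrary Number of Bus Types

**Theorem 2.** *For every $\varepsilon\in(0,1]$, an allocation with*
$$F(\boldsymbol C)\le(1+\varepsilon)(1+\omega)\max\{3,\rho\}\,v^*$$
*can be computed in time polynomial in the input size and $1/\varepsilon$.*

*Proof:* Let $r=\max\{3,\rho\}$. Solve (3), compute the targets, and run Algorithm 1 with $R=[I]$ and $s_k=\eta_k$. Proposition 2(a), with $b_k=m_k=\eta_k$, shows that the result is an allocation with $C_i\ge T_i$ for all $i$. By Lemma 2(i) and (3c),
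$$\min\{1,P_{i\ell}/C_i\}\le r\,h_i(P_{i\ell})\le rz_\ell,\qquad\forall i,\ell.\tag{10}$$
Thus $U(\boldsymbol C)\le rv^{LP}$. Lemma 1 and (4) complete the proof. □

### 5.2. A Fixed Number of Bus Types

The constant 3 in Theorem 2 pays for the buses left unused in a rejecting type. For fixed $K$, we can create the slack needed in Proposition 2(b) instead. We guess the two largest users of each type and give them only half of their buses.

**Theorem 3.** *Fix $K$. For every $\varepsilon\in(0,1]$, an allocation with*
$$F(\boldsymbol C)\le(1+\varepsilon)(1+\omega)\max\{2,\rho\}\,v^*$$
*can be computed in time polynomial in the input size and $1/\varepsilon$. For $K=1$, the ratio is $2(1+\varepsilon)(1+\omega)$.*

*Proof:* Let $r=\max\{2,\rho\}$. A *guess* consists of disjoint sets $H_1,\dots,H_K$ of at most two routes each, and numbers $\widehat n_i\in\mathcal G$ with $\sum_{i\in H_k}\widehat n_i\le\eta_k$ for all $k$. There are at most $(1+I|\mathcal G|)^{2K}$ guesses. For each guess, let $R=[I]\setminus\bigcup_kH_k$ and
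$$b_k=\eta_k-\sum_{i\in H_k}\widehat n_i,\qquad m_k=\begin{cases}\min_{i\in H_k}\widehat n_i,&|H_k|=2,\\1,&|H_k|\le1.\end{cases}$$
Solve (3) with the additional constraints
$$y_{ik\widehat n_i}=1\quad(i\in H_k),\qquad y_{ikn}=0\quad(i\in R,\ n>m_k).$$
Discard the guess if this program is infeasible.

Otherwise, give each $i\in H_k$ exactly $\lceil\widehat n_i/2\rceil$ buses of type $k$. The remaining stock is
$$s_k=b_k+\sum_{i\in H_k}\lfloor\widehat n_i/2\rfloor\ge b_k+m_k-1.$$
The inequality is immediate when $|H_k|\le1$, and follows from $2\lfloor m_k/2\rfloor\ge m_k-1$ when $|H_k|=2$. By Proposition 2(b), Algorithm 1 meets the targets of all routes in $R$, so (10) holds for them.

For $i\in H_k$, the variable $X_i$ is the constant $\widehat n_i\kappa_k$, and $C_i\ge X_i/2\ge X_i/r$. So (10) holds for these routes too. By Lemma 1, $F(\boldsymbol C)$ is at most $(1+\omega)r$ times the value of the restricted program.

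Return the best allocation found. In one guess, each $H_k$ consists of the two routes with the most type-$k$ buses in the reference allocation (or all its type-$k$ routes, if there are fewer than two), and the $\widehat n_i$ are their bus numbers. The reference allocation is feasible for that restricted program, whose value is therefore at most $(1+\varepsilon)v^*$. □

If we take $\mathcal G=[\max_k\eta_k]$, the factor $1+\varepsilon$ disappears from Theorems 2 and 3. The running time is then polynomial in the input size and the number of buses.

The Blacksburg instance of Sun et al. (2023), with a common pandemic factor $0.25$, has $K=3$, $\rho=2$, and $\omega=0.5$. The guarantees are $4.5$ from a single linear program and $3$ from the enumeration. The enumeration is mainly of theoretical interest, because its exponent is $2K$.

### 5.3. Fixed Numbers of Bus Types and Scenarios

The factor $\max\{2,\rho\}$ is needed only when the number of scenarios can grow.

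**Proposition 3.** *Fix $N$ and $K$. For every $\varepsilon\in(0,1]$, an allocation with $F(\boldsymbol C)\le(1+\varepsilon)(1+\omega)v^*$ can be computed in time polynomial in the input size and $1/\varepsilon$.*

The proof is in Appendix A.3. Together with Proposition 1(ii), it settles the approximability of the case $N=1$, $K=2$, for which Sun et al. proved NP-hardness.

## 6. Conclusion

We gave polynomial-time algorithms for DrFRAM whose ratios do not depend on the demand data, the Wasserstein radius, or the number of routes. Up to $1+\varepsilon$, the ratio is $(1+\omega)\max\{3,\rho\}$ in general and $(1+\omega)\max\{2,\rho\}$ for a fixed number of bus types. Under Assumption 1, the lower bounds in Table 1 match these ratios. Any proof that DkS is NP-hard to approximate within every constant would make them hold under P ≠ NP alone.

These are worst-case guarantees, and we have not tested the algorithms numerically. On lightly loaded instances the No-one-left policy can be exactly optimal, so a planner who can afford to solve its integer program may run both methods and keep the better allocation.

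## Appendix A: Proofs

In A.1 and A.2, we take $\theta=0$, every route has two stops, and all alighting proportions are zero. A route is described by its pair of arrivals. If it is full after the first stop and one passenger arrives at the second, the scenario has the largest possible cost, $1+\omega$.

### A.1. Proof of Proposition 1

(i) We reduce from Clique. Let $(V,E)$ be a graph and $d\ge2$ the clique size, and assume $t:=\binom d2\le|E|$. Create one route per edge and one scenario per vertex. In scenario $v$, the edges incident to $v$ have arrivals $(3,1)$, and all others have $(1,1)$. There are $2|E|-t$ buses of a single type, with capacity 3.

In any allocation, the set $D$ of routes with exactly one bus has at least $t$ elements. Conversely, every set of $t$ edges arises this way, by giving two buses to all other routes.

A scenario $v\in V(D)$ costs $1+\omega$. Any other scenario costs exactly $2/3$: routes in $D$ have utilization $2/3$, the others have at most $4/6$, and nobody is left behind. Therefore
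$$v^*=\frac23+\Big(\frac13+\omega\Big)\frac{\min_{|D|=t}|V(D)|}{|V|}.$$
The minimum is at most $d$ exactly when the graph has a $d$-clique. All numbers are polynomially bounded.

(ii) We modify the Partition reduction of Sun et al. (2023) by adding a second stop. Given positive integers $\nu_1,\dots,\nu_I$ with sum $2\beta$, take two types, each with $\beta$ buses of capacity 2. In the single scenario, route $i$ has arrivals $(2\nu_i-1,1)$.

An allocation with $n_i\ge\nu_i$ for all $i$ exists exactly when the integers split into two sets of sum $\beta$. Such an allocation has $n_i=\nu_i$ and cost 1. In every other allocation, some route has $C_i\le2\nu_i-2$. That route is full after its first stop, so the cost is $1+\omega$. □

### A.2. Proof of Theorem 1

Let $g\in\{2,\rho_0,3\}$, where $g=\rho_0$ is used only if $\rho_0>2$. We build a class of instances for each $g$. We then show that an $\alpha$-approximation on that class, with $\alpha<g(1+\omega)$, yields a constant-factor approximation for DkS. The case $g=2$ proves (i), adding $g=\rho_0$ proves (ii), and adding $g=3$ proves (iii).

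For an integer $M\ge2$, put
$$\varphi_M=\frac{1+\omega}{M}+\max\Big\{\frac2M,\ \frac{M+1}{gM-1}\Big\}.$$
Since $\varphi_M\to1/g$ as $M\to\infty$, we can fix a constant $M$ with
$$\alpha\varphi_M<(1-1/M)(1+\omega).\tag{11}$$

Consider a DkS instance $(V,E)$ with size parameter $2\le d\le|V|$ and optimal value $\mathrm{OPT}$. The case $\mathrm{OPT}\le1$ is solved by returning a $d$-set containing an edge, if there is one. So assume $\mathrm{OPT}\ge2$. The routes are the edges, so $I=|E|$. We build one instance for each integer $t$ with $1\le t\le I/2$.

**Step 1 (fleets).** Use the following fleet.

- For $g=2$: one type, with $2I-t$ buses of capacity $M$.
- For $g=\rho_0$: $t$ buses of capacity $M$ and $I-t$ buses of capacity $\lfloor\rho_0M\rfloor$.
- For $g=3$: $I-t$ types, each with three buses of capacity $M$.

Every route has capacity at least $M$. Call it *starved* if its capacity equals $M$.

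**Claim 1.** *Every allocation starves at least $t$ routes. For every set $D$ of $2t$ routes, some allocation gives capacity at least $gM-1$ to every route outside $D$.*

*Proof:* For $g=2$, starving fewer than $t$ routes requires more than $2I-t$ buses. For $g=\rho_0$, there are exactly $I$ buses, so each route gets one and $t$ routes get a small one. For $g=3$, each of the $I-t$ types can give two or more buses to at most one route. This proves the first statement.

For the second, in the first two fleets we starve $t$ routes of $D$ and give every other route two buses or one large bus, respectively. In the third fleet, $t$ types each serve two routes of $D$ with one bus apiece. Each of the other $I-2t$ types gives its three buses to one route outside $D$. ◇

**Step 2 (scenarios).** We use the standard pairwise independent family of affine maps. Choose a prime $\Pi$ between $\max\{|V|,Md\}$ and twice that number, and identify $V$ with a subset of $\mathbb Z_\Pi$. Let $\tau=\lfloor\Pi/(Md)\rfloor$ and $\pi=\tau/\Pi$, so that
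$$\frac1{2Md}\le\pi\le\frac1{Md}.$$
There is one scenario for each $\ell=(x,x')\in\mathbb Z_\Pi^2$. Put
$$V_\ell=\{v\in V:(xv+x')\bmod\Pi<\tau\}.$$
A route is *busy* in scenario $\ell$ if it has an endpoint in $V_\ell$. Busy routes have arrivals $(M,1)$, and the others have $(1,1)$. The instance has polynomial size and polynomially bounded numbers.

For uniform $\ell$, the events $v\in V_\ell$ are pairwise independent and have probability $\pi$. For a nonempty edge set $D$, the union bound and Chebyshev's inequality give
$$\Pr[\text{some route of }D\text{ is busy}]\le\frac{|V(D)|}{Md},\qquad\Pr[\text{no route of }D\text{ is busy}]\le\frac{2Md}{|V(D)|}.\tag{12}$$

**Step 3 (a dense subgraph gives a cheap allocation).** Let $t=\lfloor\mathrm{OPT}/2\rfloor$, so $t\ge\mathrm{OPT}/3$. There is a set $D$ of $2t$ edges with $|V(D)|\le d$. Take the allocation from Claim 1.

By (12), at most a fraction $1/M$ of the scenarios have a busy route in $D$, and each of these costs at most $1+\omega$. In any other scenario, routes in $D$ have peak 2 and capacity at least $M$. The remaining routes have peak at most $M+1$ and capacity at least $gM-1\ge M+1$. So nobody is left behind, and $v^*\le\varphi_M$.

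**Step 4 (a cheap allocation gives a dense subgraph).** For this value of $t$, the $\alpha$-approximation returns an allocation of cost less than $(1-1/M)(1+\omega)$, by (11). Let $D'$ be its set of starved routes. Claim 1 gives $|D'|\ge t$.

A scenario with a busy route in $D'$ costs $1+\omega$. If $|V(D')|\ge2M^2d$, then (12) shows that at least a fraction $1-1/M$ of the scenarios are of this kind, a contradiction. Hence $W:=|V(D')|<2M^2d$.

If $W\le d$, add arbitrary vertices to obtain $d$ vertices inducing at least $t$ edges. Otherwise, repeatedly delete a vertex of minimum degree from $(V(D'),D')$ until $d$ vertices remain. A deletion from a graph with $w$ vertices keeps at least a fraction $(w-2)/w$ of the edges. The number of remaining edges is therefore at least
$$t\,\frac{d(d-1)}{W(W-1)}\ge\frac{t}{8M^4}\ge\frac{\mathrm{OPT}}{24M^4}.$$

Running this procedure for every $t$ and keeping the best $d$-set gives a polynomial-time $24M^4$-approximation for DkS. This contradicts Assumption 1. □

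### A.3. Proof of Proposition 3

Put $\delta=\varepsilon/5\le1/3$. Let $\boldsymbol C^*$ be an optimal allocation. Scenarios whose peaks are all zero cost nothing and can be ignored. For the others, $1/\Gamma\le U_\ell(\boldsymbol C^*)\le1$, where $\Gamma=\max_k\eta_k\kappa_k$.

**Step 1 (targets).** Enumerate all vectors $\boldsymbol z$ whose entries have the form $(1+\delta)^{-q}$ with integer $0\le q\le\log_{1+\delta}\Gamma$. For fixed $N$ there are polynomially many, and one of them satisfies
$$U_\ell(\boldsymbol C^*)\le z_\ell\le(1+\delta)U_\ell(\boldsymbol C^*),\qquad\forall\ell.$$
For each $\boldsymbol z$, define
$$T_i=\max\big(\{1\}\cup\{P_{i\ell}/z_\ell:z_\ell<1\}\big),\qquad p_{ik}=\lceil T_i/\kappa_k\rceil.$$
For the correct $\boldsymbol z$, we have $C_i^*\ge T_i$ for all $i$.

**Step 2 (types).** Let $\sigma_k=\max\{1,\delta\eta_k/I\}$. We search for types $k_i$ with
$$\sum_{i:\,k_i=k}\lfloor p_{ik}/\sigma_k\rfloor\le\eta_k/\sigma_k,\qquad\forall k\in[K].$$
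Each right-hand side is at most $I/\delta$. A dynamic program with $(1+I/\delta)^K$ states per route therefore finds such types whenever they exist. For the correct $\boldsymbol z$, the types of the optimal allocation qualify.

**Step 3 (bus numbers).** If $\sigma_k=1$, give $p_{ik}$ buses to each route of type $k$, which is feasible. If $\sigma_k>1$, then $I<\delta\eta_k$ and
$$\sum_{i:\,k_i=k}p_{ik}\le\eta_k+I\sigma_k=(1+\delta)\eta_k.$$
In this case, give each route of type $k$ exactly $\lceil p_{ik}/(1+3\delta)\rceil$ buses. Since $\delta\le1/3$, the total is at most
$$\Big(\frac{1+\delta}{1+3\delta}+\delta\Big)\eta_k\le\eta_k.$$

The resulting allocation has $C_i\ge T_i/(1+3\delta)$. Hence $U_\ell(\boldsymbol C)\le(1+3\delta)z_\ell$ for every $\ell$; when $z_\ell=1$ this holds because $U_\ell\le1$. For the correct $\boldsymbol z$, Lemma 1 gives
$$F(\boldsymbol C)\le(1+\omega)(1+3\delta)(1+\delta)\,U(\boldsymbol C^*)\le(1+\varepsilon)(1+\omega)v^*.$$
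Returning the best allocation over all $\boldsymbol z$ completes the proof. □
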